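# The Price of an Unknown Discount Factor in Markov Decision Processes with Global Concave Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a communicating Markov decision process collects vectorial outcomes, and is paid a concave function of their realized discounted average. For scalar rewards, Blackwell's theorem provides one policy that is optimal at all discount factors near 1. We ask how close one policy can come when the reward is concave. Let $H$ be the effective horizon. For smooth and strongly concave rewards, the optimal regret on a given instance is either $O(1/H)$ or $\Theta(\log^2H/H)$. When the fluid optimum is unique, we determine the leading constant. It is $\kappa/(4\pi^2)$, where $\kappa$ lies between the Held–Karp bound and the cost of a shortest travelling salesman tour through the optimal recurrent classes. An algorithm that knows neither the discount factor nor the model attains the tour constant by starting its $n$th tour at time $e^{2\pi\sqrt n}$. The lower bounds show that every good trajectory has a spectral gap in logarithmic time.

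## 1 Introduction

In a Markov decision process with global concave rewards (MDPwGR), an agent maximizes a concave function of her average vectorial outcome. Cheung (2019) identified a difficulty that scalar rewards do not have. The optimum can be spread over several recurrent classes, and the agent must pay to travel among them. Frequent travel is wasteful, and rare travel leaves the outcomes unbalanced. On a star-shaped instance, his Claim 3.1 rules out any anytime rate better than $T^{-1/2}$, even for an agent who knows the model.

Cheung contrasts this with the discounted case, where stationary policies suffice. That classical fact concerns one discount factor and the *expected* outcome. For scalar rewards, Blackwell (1962) showed that one policy serves all discount factors near 1. We ask what remains of his theorem in MDPwGR:

*How well can a single policy balance the realized outcomes at all discount factors simultaneously?*

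Write the discount factor as $\gamma=e^{-1/H}$. Discounted and ordinary averages are closely related, so one might expect the answer $H^{-1/2}$. It is in fact $\log^2H/H$. On Cheung's star with $K$ branches and diameter $D$, the optimal regret is
$$\Big(\frac{KD}{4\pi^2}+o(1)\Big)\frac{\log^2H}{H}.$$

For smooth and strongly concave rewards, we characterize the communicating instances on which this order occurs. We determine its constant whenever the fluid optimum is unique. We also propose a learning algorithm, Chirp-Tour, whose cost of exploration is of lower order than its cost of alternation.

**Related Literature.** Global concave rewards were studied for bandits by Agrawal and Devanur (2014), with fast rates by Berthet and Perchet (2017). Alternation is free in those models. For communicating MDPs, Cheung (2019) obtains anytime regret $\tilde O(T^{-1/2})$ for smooth rewards and $\tilde O(T^{-1/3})$ for Lipschitz rewards. Yu, Bae and Lee (2026) obtain the rate $\tilde O(T^{-1/2})$ efficiently for weakly communicating constrained MDPs. A discounted average is a mixture of ordinary averages, so an anytime rate $T^{-\alpha}$ for MDPwGR transfers to the rate $H^{-\alpha}$ by concavity. On the star, such a transfer cannot pass $H^{-1/2}$.

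Concave objectives of one trajectory are studied by Mutti et al. (2023) for a given horizon, and by Santos, Sardinha and Melo (2025) for a given discount factor. With scalar rewards, the instance-dependent cumulative regret is logarithmic (Boone 2025). In scalar bandits, switching costs are of lower order than exploration (Agrawal, Hegde and Teneketzis 1988). Our setting reverses this comparison.

The closest earlier question we know is the fair duel problem (Güntürk 2005; Cooper and Dutle 2013). It asks for one sign sequence with small discounted sums as $\gamma\to1$, and places no cost on sign changes. The high-indices theorem of Hardy and Littlewood (1926) implies that geometrically spaced switches cannot balance the outcomes. Our switching times resemble the clustered nodes of rational approximation (Newman 1964; Trefethen, Nakatsukasa and Weideman 2021). Our lower bounds adapt classical ideas on functions with a spectral gap, due to Sturm, Hurwitz and Logan (1965); see Eremenko and Novikov (2004). They also use the principle from prediction theory that such a function is determined by its past.

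**Organization of the Paper.** Section 2 defines the problem. Section 3 presents the algorithm and the main results. Section 4 analyzes the algorithm, and Section 5 determines the optimal regret. Section 6 treats non-smooth rewards, Section 7 discusses applications, and Section 8 concludes. The lemmas are proved in the Appendices.

**Notation.** The Euclidean norm is $|\cdot|$, and $\|U\|_{L^2}=(\mathbb E|U|^2)^{1/2}$. We identify a sequence $(f_t)_{t\ge1}$ with the step function $f(t)=f_{\lceil t\rceil}$. We write $\hat\varphi(\nu)=\int\varphi(z)e^{-i\nu z}dz$ and $\operatorname{sinc}z=(\sin z)/z$. Unspecified constants may depend on the instance, but never on $H$ or $T$.

## 2 Problem Definition

**Dynamics.** An instance has a finite state space, a starting state $s_1$, and a finite set $\mathcal E$ of state-action pairs. At time $t$ the agent chooses $a_t$ from the history, possibly at random. The pair $(s_{t+1},V_t)$ is then drawn from a law that depends only on $(s_t,a_t)$. The transition kernel is $p$, and the outcome $V_t\in[0,1]^K$ has mean $v(s_t,a_t)$.

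**Assumption 2.1.** The instance is communicating: each state can be reached from each other state in expected time at most $D<\infty$.

The next assumption is in force except in Section 6.

**Assumption 2.2.** The reward $g:[0,1]^K\to\mathbb R$ has a $\beta$-Lipschitz gradient and is $\mu$-strongly concave, with $\mu>0$.

**Objective.** For $H>0$, define
$$\langle f\rangle_H:=\frac1H\int_0^\infty e^{-t/H}f(t)\,dt=\frac1{H^2}\int_0^\infty e^{-T/H}\Big(\int_0^Tf\Big)dT.\tag{2.1}$$
Thus $\langle V\rangle_H=(1-\gamma)\sum_t\gamma^{t-1}V_t$ for $\gamma=e^{-1/H}$. The agent is paid $g(\langle V\rangle_H)$, and she does not know $H$.

**Offline Benchmark and Regret.** Let $X$ be the set of distributions $x$ on $\mathcal E$ that satisfy the balance equations
$$\sum_ax(s,a)=\sum_{s',a'}p(s|s',a')x(s',a')\quad\text{for all }s.$$
Put $v(x)=\sum_ev(e)x(e)$ and $\mathrm{opt}=\max_{x\in X}g(v(x))$. We call the maximizers *optimal*. The regret is
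$$\mathrm{Reg}(H):=\mathrm{opt}-\mathbb E\,g(\langle V\rangle_H).$$
This is Cheung's benchmark. It is also the right one under discounting, as we prove in Section 4:

**Proposition 2.3.** *The best value of $\mathbb E\,g(\langle V\rangle_H)$ for an agent who knows both $H$ and the instance is $\mathrm{opt}+O(1/H)$.*

All optimal $x$ have the same outcome $v^*=v(x)$. Let $\theta=\nabla g(v^*)$, and define the loss $\ell(e)=\theta^\top(v^*-v(e))$. The linear program $\min_{x\in X}\sum_e\ell(e)x(e)$ has value 0. By strict complementarity (Goldman and Tucker 1956), there are a function $h$ on the states and a point $x^\circ\in X$ with
$$\Delta(s,a):=\ell(s,a)+h(s)-\sum_{s'}p(s'|s,a)h(s')\ge0,\qquad\operatorname{supp}x^\circ=\{\Delta=0\}.$$
Every optimal $x$ is supported in $\{\Delta=0\}$. Write $\Delta_t=\Delta(s_t,a_t)$.

Expand $g$ around $v^*$. The terms $h(s_t)-h(s_{t+1})$ have bounded partial sums, so they contribute $O(1/H)$ by (2.1). Hence every policy satisfies
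$$\frac\mu2\,\mathbb E|\langle V\rangle_H-v^*|^2-\frac CH\;\le\;\mathrm{Reg}(H)-\mathbb E\langle\Delta\rangle_H\;\le\;\frac\beta2\,\mathbb E|\langle V\rangle_H-v^*|^2+\frac CH.\tag{2.2}$$

**Classes and Tours.** For a nonnegative vector $x$, the policy $\mathrm{pol}(x)$ plays $a$ at $s$ with probability proportional to $x(s,a)$. If $x\in X$, the states charged by $x$ split into recurrent classes of this policy. The support of $x$ splits accordingly into *classes* $B_1,\dots,B_m$. They have masses $\lambda_i=x(B_i)$ and mean outcomes $v^i$, with $\sum_i\lambda_iv^i=v(x)$. We call the first state of class $i$, in a fixed order of the states, its *anchor* $s^i$.

Let $d(s,s')$ be the infimum of the expected total $\Delta$ paid on the way from $s$ to $s'$, over policies that arrive in finite expected time. It satisfies the triangle inequality.

A *route* to $s'$ is a deterministic stationary policy that reaches $s'$ from every state. Some route is *optimal*, meaning that it attains $d(s,s')$ for all $s$. Indeed, such a route exists for the positive costs $\Delta+\varepsilon$ (Bertsekas and Tsitsiklis 1991), and one route recurs along a sequence $\varepsilon\to0$.

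If $x$ is optimal, then $d$ vanishes inside each class. It therefore induces a cost $d(i,j)$ between classes. Let $\tau(x)$ be the least cost of a cyclic tour through all classes, with $\tau(x)=0$ if $m=1$. Set
$$\tau^*:=\min\{\tau(x):x\text{ optimal}\}.$$
The terms in $h$ cancel around a tour, so its cost can equally be computed with $\ell$.

## 3 Challenges of an Unknown Discount Factor, and Algorithm Chirp-Tour

**Challenges.** An agent who knows $H$ visits each class once. An agent who does not know $H$ must keep touring, and she wants to do so as slowly as possible.

The following heuristic suggests the right pace. In logarithmic time $u=\log t$, discounting is a convolution. It damps the frequency $\omega$ by $|\Gamma(1+i\omega)|\approx e^{-\pi\omega/2}$. By (2.2), the agent can afford an imbalance of about $H^{-1/2}$. She should therefore tour at frequency $\omega\approx u/\pi$, which amounts to $u^2/(4\pi^2)$ tours by time $e^u$.

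Accordingly, for $b\in(0,1]$ we define a clock and its inverse,
$$n_b(t)=\frac{b\log^2t}{2\pi^2},\qquad t_b(z)=\exp\big(\pi\sqrt{2z/b}\big).$$
We omit the subscript when $b=1/2$, so that $t(z)=e^{2\pi\sqrt z}$.

A tour near time $t$ lasts about $t/\log t$ steps, far more than the tolerated imbalance $\sqrt t$. Balance comes from cancellation across many tours. A learner must preserve this cancellation, so she must eventually stop changing her classes and their order.

**Serving a Class.** To *serve* class $i$ with a vector $x'$ during a slot $(\alpha,\alpha']$, the agent uses the integer times in that slot. She follows a route until she reaches $s^i$, and then plays $\mathrm{pol}(x')$. She stops when the slot ends, even if she has not arrived.

**Planning Oracle.** For an empirical model $(\hat p,\hat v)$ and a set $B\subseteq\mathcal E$, let $\widehat{\mathrm{opt}}_B$ be the empirical benchmark restricted to $\operatorname{supp}x\subseteq B$. It is $-\infty$ if this is infeasible. Given a tolerance $\varepsilon$, the oracle Plan does the following in the empirical model.

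1. It lists the inclusion-minimal sets $B$ with $\widehat{\mathrm{opt}}_B\ge\widehat{\mathrm{opt}}_{\mathcal E}-\varepsilon$, each with a maximizer $\hat x_B$.
2. For each listed $B$, it forms the loss $\hat\ell$, using $\hat v(\hat x_B)$ in place of $v^*$. For each anchor, it selects a route that minimizes the expected total $\hat\ell$, summed over all starting states.
3. It prices each ordering of the classes of $B$ by the expected total $\hat\ell$ of the cyclic trip through the anchors along these routes.
4. Among the pairs (set, ordering) priced within $\varepsilon$ of the minimum, it returns the first in a fixed enumeration, together with its routes and $\hat x_B$.

**Algorithm 1: Chirp-Tour.** Act arbitrarily until time $t(1)$. Tour $n$ occupies $(t(n),t(n+1)]$. Phase $j=0,1,\dots$ consists of the tours $2^j\le n<2^{j+1}$, and runs as follows.

1. Play uniformly random actions for the first $\lceil2^{3j/4}\rceil$ steps. These steps override the slots below.
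2. Call Plan on the samples from these steps, with tolerance $\varepsilon_j=1/(j+1)$. It returns a set $B$, ordered classes $B_1,\dots,B_m$, routes, and a vector $\bar x$. If the empirical model is incomplete or not communicating, act arbitrarily for the rest of the phase.
3. For each tour $n$ of the phase:
   - Let $x_n$ attain $\widehat{\mathrm{opt}}_B$ for the samples gathered while serving classes in tour $n-1$. If $x_n$ is undefined, or violates $\bar x/2\le x_n\le2\bar x$, set $x_n=\bar x$.
   - Put $\Lambda_i=x_n(B_1\cup\dots\cup B_i)$ and $\Lambda_0=0$. Serve class $i$ with $x_n$ during $(t(n+\Lambda_{i-1}),\,t(n+\Lambda_i)]$.

**Main Results.** The algorithm needs only $\mathcal E$ and $g$.

**Theorem 3.1.** *On every instance, Chirp-Tour satisfies*
$$H\cdot\mathrm{Reg}(H)\le\frac{\tau^*}{4\pi^2}\log^2H+O(\log^{3/2}H).$$

In the remaining results, policies may know the instance. Call a policy *consistent* if $\mathrm{Reg}(H)\le H^{-1+o(1)}$. Every other policy has $\limsup H\,\mathrm{Reg}(H)/\log^2H=\infty$.

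**Theorem 3.2.** *If $\tau^*=0$, some policy has $\mathrm{Reg}(H)=O(1/H)$. If $\tau^*>0$, there is $c>0$ such that every consistent policy has $\liminf_{H\to\infty}H\,\mathrm{Reg}(H)/\log^2H\ge c$.*

The exact constant is the value of a deterministic scheduling problem.

**Definition 3.3.** A *test function* is a real continuous function $\varphi(z)=O(z^{-2})$ whose Fourier transform has compact support in $(-2\pi,2\pi)$. A bounded measurable function $f$ on $\mathbb R$ is *high-pass* if $\int f\varphi=0$ for all test functions $\varphi$.

For an optimal $x$, let $\mathcal G(x)$ consist of the measurable maps $y$ from $\mathbb R$ to distributions on the classes of $x$, such that every $y_i-\lambda_i$ is high-pass.

We say that $y$ *visits* $i_1,\dots,i_r$ in $(0,W)$ if there are disjoint closed intervals $J_1<\dots<J_r$ in $(0,W)$ with $\int_{J_l}y_{i_l}>0$ for all $l$. Let $\mathrm{cost}_y(W)$ be the supremum of $\sum_ld(i_l,i_{l+1})$ over such sequences, and put
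$$\kappa(x):=\inf_{y\in\mathcal G(x)}\ \limsup_{W\to\infty}\frac{\mathrm{cost}_y(W)}W.$$

**Theorem 3.4.** *Suppose that the optimal solution $x^*$ is unique. Then*
$$\inf_{\text{policies}}\ \limsup_{H\to\infty}\frac{H\,\mathrm{Reg}(H)}{\log^2H}=\frac{\kappa(x^*)}{4\pi^2}.$$
*For every consistent policy, the $\liminf$ is also at least this value.*

To locate $\kappa$, let $\mathrm{HK}(x)$ be the Held–Karp (1970) relaxation of $\tau(x)$. It is the minimum of $\sum d(i,j)w_{ij}$ over nonnegative circulations $w$ on the classes that send at least one unit out of every nonempty proper subset. Let $d_{\max}=\max_{i,j}d(i,j)$.

**Proposition 3.5.** $\ \max\{\mathrm{HK}(x),\ \tau(x)-d_{\max}\}\le\kappa(x)\le\tau(x)$.

Under uniqueness, Chirp-Tour therefore wastes at most the cost of one leg per tour. It is exactly optimal whenever the Held–Karp relaxation is tight.

## 4 Analysis of Chirp-Tour

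The analysis rests on three lemmas. The first provides the cancellation across tours.

**Lemma 4.1.** *Let $f$ be high-pass. Let $\tilde f$ be bounded, with $\tilde f(t)=f(n_b(t))$ for $t\ge t_b(1)$.*

1. *For every $a<b$, we have $\langle\tilde f\rangle_H=O(H^{-a})$.*
2. *If $b\in\{1/2,1\}$ and $f$ is the 1-periodic indicator of an interval minus its mean, then $\langle\tilde f\rangle_H=O((\log H/H)^b)$.*

The second controls a single slot.

**Lemma 4.2.** *Let $x$ be optimal. Starting at $s$, serve its class $i$ for $N$ steps, with an optimal route and a vector $x'$ that has the same support as $x$. Then*
$$\mathbb E\Big[\sum\Delta_t+d(s_{\rm end},s^i)\Big]=d(s,s^i).$$
*Moreover, $\sum(V_t-v^i)$ is a martingale with $O(1)$ increments, plus a remainder of $L^2$ norm $O(1+N|x'-x|)$.*

The third shows that the plan stabilizes. The *error* of an empirical model is the largest error in an entry of $(\hat p,\hat v)$.

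**Lemma 4.3.** *There are an optimal $x^*$ with support $B^*$, an ordering of its classes of cost $\tau^*$, and $\varepsilon_0>0$, such that the following hold.*

1. *If $\varepsilon\le\varepsilon_0$ and the error is at most $\varepsilon^2$, then Plan returns $B^*$, this ordering, optimal routes, and a vector within $O(\varepsilon^2)$ of $x^*$.*
2. *If the error on $B^*$ is $\eta\le\varepsilon_0$, then $\widehat{\mathrm{opt}}_{B^*}$ is attained, and every maximizer is within $O(\eta)$ of $x^*$.*

We first record a consequence for known instances. A *schedule* $c$ divides time into deterministic slots and assigns a class to each. Let $J(T)$ count the slots that begin before $T$, and let $Q(T)$ be the total $d$-cost of the changes of class up to $T$. Serve the slots with $x'=x$. Lemma 4.2 and the triangle inequality give
$$\mathbb E\int_0^T\Delta\le Q(T)+O(1),\qquad\Big\|\int_0^T(V-v^{c})\Big\|_{L^2}=O(\sqrt T+J(T)).$$
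Rounding the slot boundaries is absorbed in $O(J(T))$. If $J(T)=O(1+\sqrt T)$, then (2.1) and (2.2) yield
$$H\,\mathrm{Reg}(H)\le\langle Q\rangle_H+O\big(1+H|\langle v^c\rangle_H-v^*|^2\big).\tag{4.1}$$

To prove Proposition 2.3, apply (4.1) to $m$ slots whose discounted weights are $\lambda_1,\dots,\lambda_m$. The reverse bound follows from (2.2). ∎

### 4.1 Proof of Theorem 3.1

Take $x^*$ and the ordering from Lemma 4.3. We may ignore finitely many phases.

**Bounding the failed phases.** Let $F_j$ be the event that the model given to Plan in phase $j$ has error at most $\varepsilon_j^2$. Uniformly random actions induce an irreducible chain. In $N$ such steps, every pair is sampled $\Omega(N)$ times, except with probability $e^{-\Omega(N)}$. Hoeffding's inequality and a union bound over sample sizes give
$$\Pr[F_j^c]\le C\exp\big(-\Omega(2^{3j/4}/(j+1)^4)\big).$$

Call phase $j$ *good* if $F_{j-1}\cap F_j$ holds. This is decided before the phase serves any class. The phase ends at time $\exp(O(2^{j/2}))$. Hence the total number of steps in phases that are not good has $L^2$ norm at most
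$$\sum_jt(2^{j+1})\Pr[F_{j-1}^c\cup F_j^c]^{1/2}<\infty.$$

**Bounding the travel cost.** There are $O(n(T)^{3/4})=O(\log^{3/2}T)$ exploration steps by time $T$. In a good phase, Lemma 4.2 telescopes to an expected cost of at most $\tau^*$ per tour, plus $O(1)$ for the phase. Thus
$$\mathbb E\int_0^T\Delta\le\tau^*n(T)+O(\log^{3/2}T).\tag{4.2}$$

**Bounding the estimation error.** Tour $n$ has length $L_n=\Theta(t(n)/\sqrt n)$. We claim that
$$\big\|(x_n-x^*)\,\mathsf 1(\text{the phase of tour $n$ is good})\big\|_{L^2}=O(L_n^{-1/2}).\tag{4.3}$$

Let $j'$ be the phase of tour $n-1$. On $F_{j'}$, the safeguard in Step 3 keeps $x_{n-1}$ within a factor 3 of $x^*$ in every coordinate. Each class is then served for $\Omega(L_n)$ steps, with action probabilities bounded below. So each pair in $B^*$ is sampled $\Omega(L_n)$ times, except with probability $e^{-\Omega(L_n)}$.

The sample means $\bar U_N$ of bounded i.i.d. variables form a reverse martingale. Doob's inequality gives
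$$\mathbb E\sup_{N\ge N_0}|\bar U_N-\mathbb EU|^2=O(1/N_0).$$
Let $\eta$ be the error on $B^*$, set to 1 if some pair is unsampled. It follows that $\mathbb E[\eta^2\mathsf 1(F_{j'})]=O(1/L_n)$.

In a good phase, $|x_n-x^*|=O(\eta)$. For $\eta$ below a suitable constant this is Lemma 4.3, since the safeguard is not triggered. For larger $\eta$ it is trivial. This proves (4.3).

**Bounding the imbalance.** Let $c$ be the schedule obtained by using $x^*$ in every tour. The slot boundaries of a good tour differ from those of $c$ by $O(L_n|x_n-x^*|)$. Combining Lemma 4.2, (4.3) and Minkowski's inequality gives
$$\Big\|\int_0^T(V-v^c)\Big\|_{L^2}=O\Big(\sqrt T+\sum_{n\le n(T)}\sqrt{L_n}\Big)=O(\sqrt{T\log T}).$$
The last step uses $\sum_{n\le N}n^{-1/4}e^{\pi\sqrt n}=O(N^{1/4}e^{\pi\sqrt N})$.

Lemma 4.1(2) gives $|\langle v^c\rangle_H-v^*|^2=O(\log H/H)$. By (2.1), we conclude that
$$\mathbb E|\langle V\rangle_H-v^*|^2=O(\log H/H).$$
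Finally, (2.1) and (4.2) give $H\,\mathbb E\langle\Delta\rangle_H\le\tau^*n(H)+O(\log^{3/2}H)$. Substituting both bounds in (2.2) proves the Theorem. ∎

## 5 The Optimal Regret

We examine a trajectory on the scale of one tour. Fix $b$ and put $\delta_u=\pi^2/(bu)$. For a bounded function $f$ on $(0,\infty)$, define
$$f^{(u)}(z)=f(e^{u+\delta_uz}),\qquad z\in\mathbb R.$$
A *limit profile* of $f$ is a weak-* limit in $L^\infty(\mathbb R)$ of $f^{(u_k)}$, with $u_k\to\infty$. Closed balls are compact and metrizable in this topology, so every sequence $u_k\to\infty$ has a subsequence that yields a limit profile.

**Lemma 5.1.** *Let $f$ be bounded and measurable.*

1. *If $\int_1^\infty|\langle f\rangle_H|H^{a-1}dH<\infty$ for every $a<b$, then every limit profile of $f$ is high-pass.*
2. *If $\int_0^Tf=O(T^{2/3})$, then every limit profile of $f$ is zero.*

**Lemma 5.2.** *Let $f$ be real and high-pass.*

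1. *If $f$ vanishes on $(-\infty,0)$, then $f=0$ almost everywhere.*
2. *If $\lambda>0$ and $f+\lambda\ge0$, then $f+\lambda$ has positive integral on every interval longer than 1.*
3. *Let $\varepsilon,c\in(0,1)$ and $W\ge W_0(\varepsilon,c)$. Suppose that $|f|\le1$ on $\mathbb R$, and that $f$ is a step function with $|f|\ge c$ on $(0,W)$. Then $f$ changes sign more than $2(1-\varepsilon)W$ times in $(0,W)$.*

Give two classes the same *colour* if $d(i,j)=d(j,i)=0$.

**Lemma 5.3.**

1. *Suppose that $y\in\mathcal G(x)$ and $\mathrm{cost}_y(W)<\infty$. Up to a null set, $y(z)$ is supported on one colour, which is a step function of $z\in(0,W)$. Its jumps have total cost $\mathrm{cost}_y(W)$, and their number is $O(1+\mathrm{cost}_y(W))$.*
2. *For each $\varepsilon>0$ there is $R_0$ such that $\mathrm{cost}_y(W)\ge(\kappa(x)-\varepsilon)(W-R_0)$ for all $y\in\mathcal G(x)$ and $W\ge R_0$.*

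### 5.1 Upper bounds in Theorems 3.2 and 3.4

Let $x$ be optimal and $0<\varepsilon<1/2$. Choose $y\in\mathcal G(x)$ with $\mathrm{cost}_y(W)\le(\kappa(x)+\varepsilon)W+O(1)$. Put $b=1/2+\varepsilon$ and $\tilde y(t)=y(n_b(t))$ for $t\ge t_b(1)$. Before that time, let $\tilde y$ charge one fixed class.

Cut the time axis at the changes of colour and at the perfect squares. In each resulting cell, give class $i$ a slot of length $\int_{\rm cell}\tilde y_i$, omitting empty slots. Moves within a colour are free, so this schedule $c$ has
$$Q(T)\le(\kappa(x)+\varepsilon)\,n_b(T)+O(1),\qquad J(T)=O(1+\sqrt T).$$
Also $\int_0^T(\mathsf 1(c=i)-\tilde y_i)=O(\sqrt T)$. Together with Lemma 4.1(1), this gives $\langle v^c\rangle_H-v^*=O(H^{-1/2})$. By (4.1),
$$\limsup_{H\to\infty}\frac{H\,\mathrm{Reg}(H)}{\log^2H}\le\frac{(1+2\varepsilon)(\kappa(x)+\varepsilon)}{4\pi^2}.$$

If $\tau(x)=0$, there is only one colour. The same construction with $\tilde y\equiv\lambda$ has $Q=0$, and (4.1) gives $\mathrm{Reg}(H)=O(1/H)$. ∎

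### 5.2 Lower bound in Theorem 3.2

**Windows.** For fixed $W$, let $\xi_u$ be the sum of $\Delta_t$ over the window $\lceil e^u\rceil<t\le\lceil e^{u+\delta_uW}\rceil$. Set $u_{k+1}=u_k+\delta_{u_k}W$. The corresponding windows are disjoint, and $n_b(e^{u_{k+1}})-n_b(e^{u_k})\to W$. Summing over the windows and using (2.1) gives
$$\liminf_{H\to\infty}\frac{H\,\mathbb E\langle\Delta\rangle_H}{n_b(H)}\ge\frac1W\liminf_{u\to\infty}\mathbb E\,\xi_u.\tag{5.1}$$

**Profiles of a consistent policy.** Take $b=1/2$. Consistency and (2.2) give $\mathbb E|\langle V\rangle_H-v^*|\le H^{-1/2+o(1)}$. By Fubini's theorem, Lemma 5.1(1) applies to $V-v^*$ almost surely.

By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the sequences
$$V_t-v(s_t,a_t)\qquad\text{and}\qquad\mathsf 1(s_{t+1}=s)-p(s|s_t,a_t)$$
almost surely have partial sums $O(T^{2/3})$. Fix a trajectory with all these properties.

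Let $U_t\in\mathbb R^{\mathcal E}$ be the unit vector of $(s_t,a_t)$, and let $w$ be a limit profile of $U$. Lemma 5.1 shows that $w(z)\in X$ almost everywhere, and that $v(w)-v^*$ is high-pass. Consequently,
$$\int w\varphi\ \text{ is optimal, for every test function }\varphi\ge0\text{ with }\int\varphi=1.\tag{5.2}$$

**Every long window has a cost.** Let $Z_1,\dots,Z_q$ be the classes of $x^\circ$. Travel inside each $Z_k$ is free. Since $\tau^*>0$, no optimal $x$ is supported in a single $Z_k$. By compactness, there is $\eta>0$ such that $x(Z_k)\le1-\eta$ for every optimal $x$ and every $k$.

Choose $W$ and a test function $\varphi\ge0$ of integral 1 with $\int_0^W\varphi>1-\eta$. A normalized translate of $\operatorname{sinc}^2$ will do.

Suppose that $\xi_u=0$ along a sequence $u\to\infty$. The classes $Z_k$ are closed and have disjoint state sets, so the agent stays in one of them throughout each such window. Along a subsequence, we obtain a limit profile supported on one $Z_k$ throughout $(0,W)$. This contradicts (5.2).

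Thus, almost surely, $\xi_u$ is eventually at least the smallest positive value of $\Delta$. Fatou's lemma, (5.1) and (2.2) complete the proof. ∎

### 5.3 Lower bound in Theorem 3.4

Random transitions create a further difficulty. An agent who accepts whichever class she happens to reach can pay much less than $d(i,j)$ for a move from $i$ to $j$. The next proof shows that this cannot help, because the past already determines which classes she must occupy next.

**Proposition 5.4.** *Let $x$ be optimal and $Y_t=(\mathsf 1((s_t,a_t)\in B_i))_{i=1}^m$. Suppose that, almost surely, every limit profile of $Y$ belongs to $\mathcal G(x)$. Then*
$$\liminf_{H\to\infty}H\,\mathbb E\langle\Delta\rangle_H/n_b(H)\ge\kappa(x).$$

*Proof.* Fix $W$, and suppose that $\mathbb E\,\xi_{u_k}\le L$ along some sequence $u_k\to\infty$. We find $y\in\mathcal G(x)$ with $\mathrm{cost}_y(W)\le L$. Lemma 5.3(2) and (5.1) then give the result, on letting $W\to\infty$ and $\varepsilon\to0$.

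Let $\rho_k$ be the distance from $Y^{(u_k)}$ to $\mathcal G(x)$, in a bounded metric for the weak-* topology. By hypothesis, $\mathbb E\rho_k\to0$. Choose positive $\epsilon_k\to0$ with $\mathbb E\rho_k\le\epsilon_k^2$. Then
$$\mathbb E[\xi_{u_k}+\rho_k/\epsilon_k]\le L+\epsilon_k.$$
Select a history through time $\lceil e^{u_k}\rceil$ for which the conditional expectation obeys the same bound. Let $\mathbb P_k$ be the law conditional on this history. Under $\mathbb P_k$, we have $\mathbb E_k\xi_{u_k}\le L+o(1)$, and $\rho_k\to0$ in probability.

The restriction of $Y^{(u_k)}$ to $(-\infty,0)$ is deterministic under $\mathbb P_k$. Pass to a subsequence along which these restrictions converge. Consider any sequence of trajectories that have these histories and satisfy $\rho_k\to0$. All its limit points lie in the closed set $\mathcal G(x)$, and they have the same restriction to $(-\infty,0)$. By Lemma 5.2(1), only one $y\in\mathcal G(x)$ has this restriction. Hence $Y^{(u_k)}$ converges in probability to this *deterministic* $y$.

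Let $y$ visit $i_1,\dots,i_r$ in $(0,W)$. With $\mathbb P_k$-probability tending to 1, the agent visits these classes in this order during the window. If she does not, let her complete the list afterwards along optimal routes. This adds $o(1)$ to her expected cost.

The list is deterministic, and its successive arrival times are stopping times of finite mean. By the definition of $d$, the $l$th leg has conditional expected cost at least $d(i_l,i_{l+1})$. Thus $\sum_ld(i_l,i_{l+1})\le L$, as required. ∎

Now let $x^*$ be unique, and let the policy be consistent. By (5.2), every limit profile $w$ of $U$ satisfies $\int(w-x^*)\varphi=0$ for all nonnegative test functions $\varphi$.

Every test function is bounded in absolute value by a multiple of the test function $\operatorname{sinc}^2z+\operatorname{sinc}^2(z-\pi/2)$. It is therefore a difference of two nonnegative test functions. So $w-x^*$ is high-pass. Testing against $\operatorname{sinc}^2$ shows that $w$ vanishes outside $\operatorname{supp}x^*$.

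Proposition 5.4 now applies with $b=1/2$, and (2.2) completes the proof. ∎

### 5.4 Proof of Proposition 3.5

A bounded 1-periodic function of mean zero is high-pass. Repeating a shortest tour with period 1, and giving class $i$ a slot of length $\lambda_i$, therefore shows $\kappa\le\tau$.

For the lower bounds, take $y\in\mathcal G(x)$ with $\mathrm{cost}_y(W)<\infty$, and consider its step function of colours. By Lemma 5.2(2), every interval of length $1+\varepsilon$ in $(0,W)$ contains all colours. One extra jump closes the corresponding walk, so the walk costs at least $\tau-d_{\max}$. Summing over disjoint intervals and letting $\varepsilon\to0$ gives $\kappa\ge\tau-d_{\max}$.

Next, let $I$ be a nonempty proper union of colours. On $(0,W)$, the function $\sum_{i\in I}(y_i-\lambda_i)$ has absolute value at least $\min_i\lambda_i$. For large $W$, Lemma 5.2(3) shows that the walk crosses the boundary of $I$ more than $2(1-\varepsilon)W$ times.

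Close the walk by one jump, and divide its jump counts by $(1-\varepsilon)W$. Represent each colour by one class, and add a free unit cycle through the classes of each colour. The result is feasible for the Held–Karp relaxation. Hence $\mathrm{cost}_y(W)+d_{\max}\ge(1-\varepsilon)W\cdot\mathrm{HK}$, which gives $\kappa\ge\mathrm{HK}$. ∎

## 6 Extensions to General Concave Rewards

For non-smooth rewards, noise alone can force regret of order $H^{-1/2}$. An example is a single action with Bernoulli$(1/2)$ outcomes and $g(w)=1-|w-1/2|$. We therefore consider deterministic instances.

The main example is Cheung's star. It has $K\ge2$ two-way paths of length $D/2$ joined at a centre. The $k$th leaf has a loop with outcome $\mathbf e_k$, and all other outcomes are zero. The reward is $g(w)=1-\frac12\sum_k|w_k-1/K|$, so $\mathrm{opt}=1$.

**Theorem 6.1.** *Suppose that transitions and outcomes are deterministic, and that $g$ is concave and Lipschitz. Then some deterministic policy has $\mathrm{Reg}(H)=O(\log^2H/H)$. On the star, some deterministic policy has*
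$$H\,\mathrm{Reg}(H)\le\frac{KD}{4\pi^2}\log^2H+O(\log H),$$
*and every consistent policy has $\liminf H\,\mathrm{Reg}(H)/\log^2H\ge KD/(4\pi^2)$.*

*Proof.* Decompose an optimal $x$ into a mixture of uniform distributions on cycles. Tour these cycles on the clock $b=1$, with the mixture weights as slot fractions. In each slot, walk to the cycle and go around it.

Each slot contributes $O(1)$ to $\int_0^T(V-v^c)$, so this integral is $O(\log^2T)$. Lemma 4.1(2) and (2.1) give $|\langle V\rangle_H-v(x)|=O(\log^2H/H)$. This proves the first claim.

On the star, let $\Delta$ be the indicator of the actions that are not loops. Then $d(i,j)=D$ for $i\ne j$. All but finitely many slots begin with exactly $D$ travel steps. Outside a bounded initial interval, we therefore have
$$\mathsf 1(c(t)=k)-V_k(t)\ge0,\qquad\sum_k\big(\mathsf 1(c(t)=k)-V_k(t)\big)=\Delta(t).$$
By Lemma 4.1(2),
$$2\,\mathrm{Reg}(H)\le\langle\Delta\rangle_H+O(\log H/H)\le\frac{KD\,n_1(H)+O(\log H)}H.$$
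Since $n_1(H)=\log^2H/(2\pi^2)$, this is the second claim.

For the third claim, a consistent policy has $\mathbb E|\langle V_k\rangle_H-1/K|\le H^{-1+o(1)}$ for each $k$. Thus Lemma 5.1(1) applies almost surely with $b=1$. For each limit profile $y$ of $V$, the function $1-\sum_ky_k$ is nonnegative and high-pass, and hence zero. So $y\in\mathcal G(x)$, where $x$ is uniform on the loops.

The proofs of Propositions 3.5 and 5.4 apply to any $\Delta\ge0$ that vanishes on $\operatorname{supp}x$. Here $\mathrm{HK}=\tau=KD$, so they give $H\,\mathbb E\langle\Delta\rangle_H\ge(KD-o(1))\,n_1(H)$. Finally, $2\,\mathrm{Reg}(H)\ge\mathbb E\langle\Delta\rangle_H$ by the triangle inequality. ∎

## 7 Applications, and how does Chirp-Tour fare in them?

**Objectives on the occupancy measure.** Suppose that $V_t$ is the unit vector of $(s_t,a_t)$, as in occupancy matching. Strong concavity then makes $x^*$ unique. Theorem 3.4 gives the optimal constant on every communicating instance of this kind.

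**Travel through a hub.** Suppose that $x^*$ is unique, has at least two classes, and satisfies $d(i,j)=\alpha_i+\alpha'_j$ for $i\ne j$, with $\alpha,\alpha'\ge0$. This includes every instance with exactly two classes. A feasible Held–Karp circulation sends at least one unit through each class, so $\mathrm{HK}=\sum_i(\alpha_i+\alpha'_i)=\tau^*$. Chirp-Tour then matches the leading constant of the best agent who knows the model.

**Long tours.** A round trip between two states costs at most $2D\|\theta\|_1$, and so this also bounds $d_{\max}$. When $x^*$ is unique, the leading constant of Chirp-Tour exceeds the optimum by at most $D\|\theta\|_1/(2\pi^2)$, however many classes there are.

**Unichain instances and attainable targets.** In a unichain MDP, every $x\in X$ has one class. If instead $\nabla g(v^*)=0$, all tours are free. In both cases $\tau^*=0$, and an agent who knows the model loses only $O(1/H)$ from not knowing $H$.

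## 8 Some Concluding Thoughts

The cost of alternation depends strongly on how time is weighted. On the star, a sharp cutoff at an unknown time forces regret of order $T^{-1/2}$. Exponential weights allow cancellation across tours, and reduce it to $\log^2H/H$. Two questions remain open.

**Is a shortest tour always optimal?** We have not determined whether $\kappa=\tau$ on every instance. A counterexample would need a Held–Karp integrality gap, and a high-pass schedule that exploits it.

**Finite horizons and computation.** Our results are asymptotic, with lower-order terms that depend on the instance. The oracle Plan also enumerates supports and orderings. Explicit finite-$H$ bounds and an efficient approximate oracle would require further work.

## Appendix A: Proofs for the Analysis of Chirp-Tour

### A.1 Proof of Lemma 4.1, which provides the cancellation

Let $q(z)=H^{-1}t_b'(z)e^{-t_b(z)/H}$ for $z\ge1$, and $q(z)=0$ otherwise. Then $\langle\tilde f\rangle_H=\int fq+O(1/H)$. Put $u_1=\log t_b(1)>0$. For real $j$, define
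$$I_j:=\int e^{2\pi ijz}q(z)\,dz=\int_{u_1}^\infty e^{ijbu^2/\pi}\,\frac{e^u}H\,e^{-e^u/H}\,du.$$

**Bounding $I_j$.** Let $\log H\ge2$, $\rho\in[1/2,1]$ and $j\ge\rho$. Set
$$\eta=\frac\pi2\Big(1-\frac1{\log H}\Big),\qquad b'=\frac{2b\eta}\pi\in[b/2,b).$$
Move the contour to the segment from $u_1$ to $u_1+i\eta$, followed by the horizontal ray. This is allowed because $\eta<\pi/2$.

At $u+i\sigma$, the integrand has modulus
$$e^{-2jbu\sigma/\pi}\,\frac{e^u}H\,e^{-e^u\cos\sigma/H}.$$
The vertical segment therefore contributes $O(1/(jH))$. The ray contributes at most
$$e^{-(j-\rho)b'u_1}\int_0^\infty t^{-\rho b'}e^{-t\cos\eta/H}\frac{dt}H=e^{-(j-\rho)b'u_1}\,H^{-\rho b'}\,\Gamma(1-\rho b')\,(\cos\eta)^{\rho b'-1}.$$
We have $H^{-\rho b'}\le eH^{-\rho b}$, $\cos\eta\ge1/\log H$, and $\Gamma(1-\rho b')\le1/(1-\rho b')$. Since $I_{-j}=\overline{I_j}$, we obtain
$$|I_j|\le\frac C{|j|}\,H^{-\rho b}(\log H)^{1-\rho b}\min\Big\{\frac1{1-\rho b},\,\log H\Big\}\qquad\text{for }|j|\ge\rho.\tag{A.1}$$

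**Part 2.** The Fourier coefficients of $f$ are $O(1/|j|)$, and the constant term vanishes. The partial sums are uniformly bounded and converge almost everywhere. Integrate term by term, and apply (A.1) with $\rho=1$.

**Part 1.** Fix $\varepsilon\in(0,1/2)$. Let $\vartheta$ be a real Schwartz function of integral 1 with spectrum in $[-2\pi\varepsilon,2\pi\varepsilon]$. Put $\chi=\vartheta*\mathsf 1_{[-H^\varepsilon,H^\varepsilon]}$.

Then $\chi$ is uniformly bounded, and $\chi=1+O(1/H)$ on $[0,H^\varepsilon/2]$. Outside this interval, $q$ has mass $O(1/H)$. So $\int fq=\int f\chi q+O(1/H)$.

Since $f$ is high-pass, the Fourier transform of $f\chi$ vanishes for $|\nu|<2\pi(1-\varepsilon)$. The $L^2(\mathbb R)$ norm of $f\chi$ is $O(H^{\varepsilon/2})$. Plancherel's theorem and (A.1), with $\rho=1-\varepsilon$, give
$$\int f\chi q=O\big(H^{\varepsilon/2-(1-\varepsilon)b}\log^2H\big).$$
Taking $\varepsilon$ small proves the claim. ∎

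### A.2 Proof of Lemma 4.2, which controls one slot

Before arrival, the optimal route satisfies $d(s_t,s^i)=\Delta_t+\mathbb E[d(s_{t+1},s^i)\mid s_t]$. After arrival, all three terms are zero. Summing gives the first claim.

The travel time has bounded second moment, so the travel steps contribute $O(1)$ to the remainder. On class $i$, the chain of $\mathrm{pol}(x)$ is irreducible. Its Poisson equation provides a bounded vector function $k$ such that
$$V_t-v^i+k(s_{t+1})-k(s_t)$$
has conditional mean zero under $\mathrm{pol}(x)$.

The policy $\mathrm{pol}(x')$ stays in the same class, and differs from $\mathrm{pol}(x)$ by $O(|x'-x|)$. Under it, the conditional mean is $O(|x'-x|)$. Subtract these means and telescope $k$ to obtain the second claim. ∎

### A.3 Proof of Lemma 4.3, which stabilizes the plan

An empirical kernel with sufficiently small error $\eta$ has the same support as $p$. It therefore has the same routes and the same recurrent classes.

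**Values.** Let $X_B(p)$ consist of the points of $X$ supported in $B$. It is the convex hull of the stationary distributions of those recurrent classes of deterministic policies that lie in $B$ (Puterman 1994). Each of these distributions is smooth in $p$ while the support of $p$ is fixed.

Hence $X_B(\hat p)$ and $X_B(p)$ are both empty, or are within Hausdorff distance $O(\eta)$. In the second case, $\widehat{\mathrm{opt}}_B$ has error $O(\eta)$.

Call $B$ a *basis* if it is inclusion-minimal among the supports of optimal solutions. There are finitely many sets $B$. For small $\varepsilon$ and $\eta\le\varepsilon^2$, Step 1 of Plan therefore lists exactly the bases.

**Maximizers.** Fix a basis $B$ and an optimal $x_B$ with that support. Let $\mathcal L(p)$ be the space of vectors on $B$ that satisfy the balance equations and sum to zero.

The map $v$ is injective on $\mathcal L(p)$. Otherwise we could move $x_B$ along its kernel until a coordinate vanished, contradicting minimality. Thus $G=g\circ v$ is strongly concave on $X_B(p)$. Since $x_B$ is positive on $B$, the gradient $\nabla G(x_B)$ is orthogonal to $\mathcal L(p)$.

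By the maximum principle, the linear dependencies among the balance equations on the states of $B$ are the functions constant on each class. The rank of these equations is thus the same for $\hat p$ and $p$. The equation for the sum is independent of them, because they have a solution of sum 1. It follows that the orthogonal projections onto $\mathcal L(\hat p)$ and $\mathcal L(p)$ differ by $O(\eta)$.

Choose $x'\in X_B(\hat p)$ within $O(\eta)$ of $x_B$, and put $\hat G=g\circ\hat v$. The component of $\nabla\hat G(x')$ along $\mathcal L(\hat p)$ is $O(\eta)$. For small $\eta$, the function $\hat G$ is strongly concave on $X_B(\hat p)$ with a uniform modulus. Every maximizer $\hat x$ therefore satisfies
$$0\le\hat G(\hat x)-\hat G(x')\le C\eta|\hat x-x'|-c|\hat x-x'|^2.$$
So $|\hat x-x_B|=O(\eta)$. This argument used only the estimates on $B$, and it proves Part 2 for every basis.

**Routes and orderings.** If $\eta\le\varepsilon^2$, the bound just proved gives $\hat\ell-\ell=O(\varepsilon^2)$. The expected loss of each route then has error $O(\varepsilon^2)$.

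The expected totals of $\ell$ and $\Delta$ from $s$ to $s'$ differ by $h(s)-h(s')$, whichever route is used. So the true minimizers in Step 2 are exactly the optimal routes. There are finitely many routes, and Step 2 selects optimal ones when $\varepsilon$ is small. Each price in Step 3 is then within $O(\varepsilon^2)$ of the true cost of that tour.

Take an optimal $x$ with $\tau(x)=\tau^*$, and a basis $B\subseteq\operatorname{supp}x$. Each class of $x_B$ lies in a class of $x$, so $\tau(x_B)\le\tau(x)$. The least true price is therefore $\tau^*$.

For small $\varepsilon$, Step 4 accepts exactly the pairs of true price $\tau^*$, and always returns the first of them. This pair defines $B^*$, $x^*$ and the ordering. ∎

## Appendix B: Proofs for the Optimal Regret

### B.1 Proof of Lemma 5.1, which produces the spectral gap

**Part 1.** Let $k(z)=e^{z-e^z}$, so that $\hat k(\nu)=\Gamma(1-i\nu)$. Put
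$$F(r)=\langle f\rangle_{e^r}=\int f(e^z)k(z-r)\,dz.$$
The function $F$ is bounded, so the hypothesis gives $\int_{\mathbb R}|F(r)|e^{ar}dr<\infty$ for $0<a<b$.

For real $\omega$, define the Schwartz function
$$\psi_\omega(r)=\frac1{\sqrt{2\pi}}\int\frac{e^{-(\nu-\omega)^2/2}\,e^{i\nu r}}{\Gamma(1-i\nu)}\,d\nu.$$
It satisfies $(\psi_\omega*k)(z)=e^{i\omega z-z^2/2}$.

The integrand is entire and decays rapidly in horizontal strips. Shift the contour to $\operatorname{Im}\nu=-a$. Stirling's formula gives $|\Gamma(1-a-i\nu)|^{-1}\le C(1+|\nu|)e^{\pi|\nu|/2}$ for real $\nu$. Hence
$$|\psi_\omega(r)|\le C(1+|\omega|)\,e^{\pi|\omega|/2}\,e^{ar}.$$
By Fubini's theorem,
$$\Big|\int f(e^{u+z})e^{i\omega z-z^2/2}dz\Big|=\Big|\int F(u+r)\psi_\omega(r)\,dr\Big|\le C_{f,a}(1+|\omega|)\,e^{\pi|\omega|/2-au}.\tag{B.1}$$

Let $\varphi$ be a test function with spectrum in $|\nu|\le2\pi(1-\varepsilon)$. Fourier inversion gives
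$$\int f^{(u)}(z)\varphi(z)e^{-\delta_u^2z^2/2}dz=\frac1{2\pi\delta_u}\int\hat\varphi(\nu)\int f(e^{u+z})e^{i\nu z/\delta_u-z^2/2}dz\,d\nu.$$
On the spectrum, $\pi|\nu|/(2\delta_u)\le(1-\varepsilon)bu$. Choose $a\in((1-\varepsilon)b,\,b)$. By (B.1), the right side tends to zero. Dominated convergence removes the Gaussian factor on the left, so $\int f^{(u)}\varphi\to0$.

**Part 2.** The integral of $f^{(u)}$ over a fixed bounded interval equals $\delta_u^{-1}\int f(t)\,dt/t$, taken over an interval on which $t=\Theta(e^u)$. Integration by parts bounds it by $O(ue^{-u/3})$. Step functions are dense in $L^1(\mathbb R)$, so the claim follows. ∎

### B.2 Proof of Lemma 5.2 on high-pass functions

**Part 1.** The function $f(z)\operatorname{sinc}^2z$ is in $L^2(\mathbb R)$ and vanishes on a half-line. Its Fourier transform therefore belongs to a Hardy space. The transform vanishes on $(-4,4)$, because $f$ is high-pass. A nonzero Hardy function cannot vanish on an interval, so $f=0$.

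**Part 2.** Put $r(w)=\sin^2(\pi w/2)/w$. Then
$$\frac{\cos^2(\pi w/2)}{1-w^2}=\frac{r(w+1)-r(w-1)}2,$$
so the left side has integral zero. For $\rho>1$ and $0<\Omega<2\pi$, define
$$\varphi(z)=\frac{(\rho^2-w^2)\cos^2(\pi w/2)}{(1-w^2)^2},\qquad w=\Omega z/\pi.$$
This function is entire of exponential type $\Omega$ and is $O(z^{-2})$. By the Paley–Wiener theorem it is a test function. Writing $\rho^2-w^2=(\rho^2-1)+(1-w^2)$ shows that $\int\varphi>0$.

Also, $\varphi\le0$ outside an interval of length $2\pi\rho/\Omega$, and this length can be any number above 1. If $f+\lambda$ vanished on a translate of that interval, the translated $\varphi$ would give
$$0<\lambda\int\varphi=\int(f+\lambda)\varphi\le0,$$
a contradiction.

**Part 3.** We localize the Sturm–Hurwitz argument. Suppose that the sign changes are $z_1,\dots,z_N$, with $N\le2(1-\varepsilon)W$. Put $k=\lfloor\varepsilon W\rfloor$ and
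$$P(z)=A\,\sin^k\!\Big(\frac{\pi z}W\Big)\prod_{j=1}^N\sin\frac{\pi(z-z_j)}W.$$
Choose the real constant $A$ so that $\sup|P|=1$ and $Pf\ge0$ on $(0,W)$. The frequencies of $P$ have absolute value at most $\pi(N+k)/W\le2\pi-\pi\varepsilon$.

Since $|P|$ has period $W$, it equals 1 at some $z_0\in[0,W]$. Bernstein's inequality gives $|P^{(k)}|\le(2\pi)^k$, and $P$ vanishes to order $k$ at $0$ and at $W$. By Taylor's theorem, $z_0$ is at distance at least $k/(2\pi e)$ from both endpoints.

Now put
$$\varphi(z)=P(z)\operatorname{sinc}^2\big(\pi\varepsilon(z-z_0)/4\big).$$
Its spectrum lies in $|\nu|\le2\pi-\pi\varepsilon/2$, so it is a test function. Since $|P'|\le2\pi$, we have $|\varphi|\ge1/4$ within distance $1/(4\pi)$ of $z_0$. For large $W$, this gives $\int_0^Wf\varphi\ge c/(8\pi)$.

The integral of $|\varphi|$ outside $(0,W)$ is $O(1/(\varepsilon^3W))$. Hence $\int f\varphi>0$ for large $W$, which is a contradiction. ∎

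### B.3 Proof of Lemma 5.3 on the cost of a profile

**Part 1.** Every cycle through at least two colours has cost bounded below by a positive constant. A sequence visited by $y$ therefore has $O(1+\mathrm{cost}_y(W))$ changes of colour.

If $z_1<\dots<z_r$ are Lebesgue points of $y$ in $(0,W)$ with $y_{i_l}(z_l)>0$, then $y$ visits $i_1,\dots,i_r$. So two colours cannot both be charged on a set of positive measure. Along the remaining Lebesgue points, the colour changes $O(1+\mathrm{cost}_y(W))$ times. This gives the step function, after null pieces are discarded.

The successive colours of this step function are visited by $y$. By the triangle inequality, no visited sequence costs more.

**Part 2.** We may assume $\varepsilon<\kappa$. For each $y\in\mathcal G(x)$, there is an integer $R\ge1$ with $\mathrm{cost}_y(R)>(\kappa-\varepsilon)R$. Visiting a given sequence is a weak-* open condition, so the same $R$ works in a neighbourhood of $y$. Since $\mathcal G(x)$ is compact, we can always take $R\le R_0$ for a fixed $R_0$.

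The set $\mathcal G(x)$ is invariant under translation, and cost is superadditive over adjacent intervals. Tile $(0,W)$ from the left by intervals chosen as above. This leaves a remainder shorter than $R_0$, and gives $\mathrm{cost}_y(W)\ge(\kappa-\varepsilon)(W-R_0)$. ∎
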